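\documentclass[11pt,envcountsame,envcountsect]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Spec}{\mathcal{S}}
\newcommand{\val}{\mathit{val}}
\newcommand{\Conf}{\mathit{conf}}
\newcommand{\stay}{\mathit{stay}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\VB}{V_{\mathrm{Bayes}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Worst-Case Leakage of Interval Markov Chains:\\
Computable for Generic Intervals,\\ Uncomputable in General}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
An Interval-valued Discrete Time Markov Chain (IDTMC) specifies a family of
probabilistic systems. We ask how much the worst of them reveals about an
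$\omega$-regular secret to a passive observer who knows the system and sees a
projection of an infinite run. Knowledge is measured by Bayes vulnerability, by
a gain function, or by Shannon entropy. We compute the worst case to any given
number of bits, in exponential time, for two classes of IDTMCs. In the first,
the interval bounds avoid finitely many linear equalities, and implementations
may remove edges. In the second, the probabilities of usable edges are bounded
away from zero. For Bayes vulnerability, the approximation problem is
EXPTIME-complete on both classes. On unrestricted IDTMCs no nontrivial
approximation is computable, even when a single state is underspecified.
\end{abstract}

\section{Introduction}

\paragraph{Context and motivation.}
In design by refinement, a security guarantee is established on a specification
and must hold for whichever implementation is delivered. A standard formalism
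for probabilistic specifications is that of Interval-valued Discrete Time Markov
Chains (IDTMCs)~\cite{JL}, whose edges carry intervals of admissible
probabilities. B\'erard, Kouchnarenko, Mullins and Sassolas~\cite{BKMS} measured
the security of an IDTMC by its worst-case \emph{disclosure}. This is the
probability that every run compatible with the observation satisfies a given
$\omega$-regular secret. They computed it in the absence of \emph{modal} edges,
that is, edges which an implementation may keep or remove. They left modal edges
and the best case open. They also set aside measures of partial knowledge,
because these are not linear.

Yet partial knowledge may be all that an attacker needs. Consider a
specification that tosses a hidden fair bit and then displays coin flips for
ever, each side having probability in $[0.49,0.51]$. Every observation is
compatible with both values of the bit, so the disclosure is $0$. However, an
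implementation may bias the coin according to the bit. The observer then
recovers the bit almost surely by counting.

Such leaks are detected by the usual measures of quantitative information flow:
conditional entropy, Bayes vulnerability~\cite{Smith} and
$g$-vulnerability~\cite{ACPS}. Their worst case is an optimization over
implementations with unbounded memory and, at the same time, over statistical
tests on infinite words. To our knowledge, no algorithm for it was known, even
without modal edges.

The closest positive result concerns a single Markov chain. Chen and
Kiefer~\cite{CK} approximate the total variation distance between two trace
distributions, which amounts to the Bayes vulnerability of an initial fair bit.
Comparing this distance with a threshold is undecidable~\cite{Kiefer}, so
approximation is the right goal. For Markov Decision Processes (MDPs), Kiefer
and Tang~\cite{KT} study whether memoryless strategies can make the distance
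equal to $0$ or to $1$. Shi, Bu and Fu~\cite{SBF} apply gradient methods to the
conditional entropy of a secret given finitely many observations. Worst-case
leakage has also been studied for deterministic programs and
systems~\cite{BLNW,Mestel}. Disclosure itself was considered for MDPs
in~\cite{BCS} and for linear constraints in~\cite{BKMS18}. B\'erard, Haddad and
Lefaucheux~\cite{BHL} showed that maximizing it is undecidable in MDPs whose
strategy is known to the observer, which suggests that modal edges are out of
reach.

\paragraph{Contribution.}
We show that, for the measures of quantitative information flow, modal edges are
an obstacle only when the interval bounds are degenerate. Call an IDTMC
\emph{generic} if no interval is a single point strictly between $0$ and $1$,
and no two or more edges out of a state have lower bounds, or upper bounds,
summing to exactly $1$. Call it \emph{firm} if it has no modal edge once its
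intervals are closed. The secret is given by a deterministic parity automaton.
\begin{itemize}
\item For generic IDTMCs and for firm IDTMCs, we compute $j$ bits of the
worst-case Bayes vulnerability, $g$-vulnerability or conditional entropy, in
exponential time when $j$ is written in unary. This follows from a single
theorem, which covers all IDTMCs without a certain kind of end component that we
call a \emph{smokescreen} (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
\item For Bayes vulnerability this approximation problem is EXPTIME-complete,
already on IDTMCs that are both firm and generic (Theorem~\ref{thm:hard}).
\item With one smokescreen, no algorithm separates IDTMCs that leak almost
nothing from IDTMCs that leak almost everything (Theorem~\ref{thm:undec}). The
best case is not approximable even on firm IDTMCs
(Proposition~\ref{prop:best}); this last point adapts a reduction
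from~\cite{FKS}.
\end{itemize}
The worst case ranges over all implementations, and hidden steps and hidden
divergence are allowed. Our measures are given by continuous functions of the
posterior. They do not include disclosure itself, nor the harmonic means
of~\cite{BMS}.

The proof views the implementation as an insider who signals to the observer, as
in~\cite{WJ}. In an end component where the insider can influence the
observations at all, it can announce its plans at negligible cost. Where the
observations are deterministic, it can use timing instead. The remaining case is
a component that emits random noise which the insider cannot influence. Leaving
such a component may go unnoticed, and this causes undecidability.

\paragraph{Organization of the paper.}
Section~\ref{sec:models} recalls the models. Section~\ref{sec:leak} defines
leakage and states the main theorem, which is proved in Section~\ref{sec:proof}.
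Section~\ref{sec:undec} contains the undecidability results. The remaining
proofs are in the appendices.

\section{Interval specifications and their implementations}\label{sec:models}

\subsection{Models}

A \emph{deterministic parity automaton} (DPA) over a finite alphabet $\Sigma$
has states colored by integers. It accepts a word if the least color seen
infinitely often is even. A \emph{probabilistic transition system} (PTS)
$\A=(Q,q_{init},\Delta,L)$ is a countable, finitely branching Markov chain with
a labeling $L:Q\to\Sigma$. The labels along a run form its \emph{trace}, so $\A$
defines a probability law on $\Sigma^\omega$.

\begin{definition}[IDTMC]
An IDTMC is a tuple $\Spec=(S,s_{init},T,\lambda)$, where $S$ is a finite set of
states, $s_{init}\in S$, $\lambda:S\to\Sigma$, and each $T(s)(s')$ is a
subinterval of $[0,1]$ with rational bounds, each open or closed.
\end{definition}

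The pair $(s,s')$ is an \emph{edge} if its interval is not $\{0\}$. We also
write $T(s)$ for the convex set of distributions $f$ on $S$ such that
$f(s')\in T(s)(s')$ for all $s'$. We assume that this set is nonempty. The
\emph{closure} $\overline\Spec$, with intervals $\overline T$, is obtained by
closing all intervals. A \emph{scheduler} maps each finite run $s_0\dots s_t$ to
an element of $T(s_t)$, and thereby unfolds $\Spec$ into a PTS.

\subsection{Satisfaction \emph{vs} scheduling}

\begin{definition}[Implementation~\cite{JL}]
A PTS $\A$ implements $\Spec$, written $\A\vDash\Spec$, if there is a relation
$\mathcal R\subseteq Q\times S$ containing $(q_{init},s_{init})$ with the
following property. For each $(q,s)\in\mathcal R$ we have $L(q)=\lambda(s)$, and
some distribution $\delta_{q,s}$ on $\mathcal R$ has first marginal $\Delta(q)$
and second marginal in $T(s)$.
\end{definition}

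Every scheduler yields an implementation, but not every implementation arises in
this way~\cite{BKMS}. The difference disappears at the level of traces
(compare~\cite{Bart} for reachability).

\begin{lemma}\label{lem:sched}
The trace law of any implementation of $\Spec$ is produced by a scheduler of
$\Spec$. The trace law of any scheduler of $\overline\Spec$ is a limit, in total
variation, of such laws.
\end{lemma}

\begin{proof}
The distributions $\delta_{q,s}$ define a Markov chain $(q_t,s_t)$ on
$\mathcal R$. Its first coordinate is distributed as a run of $\A$, and both
coordinates have the same trace. The law of $s_{t+1}$ given $s_0\dots s_t$ is a
finite convex combination of elements of $T(s_t)$, so it defines a scheduler.

For the second claim, fix $f_s\in T(s)$ for each $s$, and $0<\eta<1$. Replace
the choice $f\in\overline T(s)$ made at step $t$ by
$(1-\eta2^{-t})f+\eta2^{-t}f_s\in T(s)$. The probability of any event changes by
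at most $2\eta$. \qed
\end{proof}

\subsection{Firm and generic specifications}

\begin{definition}
An IDTMC is \emph{firm} if, for each state $s$, all distributions in
$\overline T(s)$ have the same support. It is \emph{generic} if
\begin{enumerate}
\item no interval is a single point of $]0,1[$, and
\item for every set of at least two edges out of a state, neither their lower
bounds nor their upper bounds sum to $1$.
\end{enumerate}
\end{definition}

An IDTMC whose edges all have positive lower bounds is firm. An IDTMC whose
edges all carry $[0,1]$ is generic. Moreover, every $\Spec$ refines generic
specifications arbitrarily close to it: widen the interval of each edge by
$\delta>0$ on both sides, within $[0,1]$. Each sum in Condition~2 equals $1$ for
at most one $\delta$, so the result is generic for all but finitely many
$\delta$.

\section{Leakage}\label{sec:leak}

\subsection{Leakage for probabilistic models}

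Fix a secret $\varphi\subseteq\Sigma^\omega$, given by a DPA $\A_\varphi$, and a
set $\Sigma_{ob}\subseteq\Sigma$ of observable labels. Let $X=1$ if the trace
belongs to $\varphi$, and $X=0$ otherwise. The \emph{observation} $O$ is the
projection of the trace on $\Sigma_{ob}$. We pad finite observations with
$\bot^\omega$, so that $O\in\Gamma^\omega$ with
$\Gamma=\Sigma_{ob}\cup\{\bot\}$.

\begin{definition}[Vulnerability]
For a continuous convex function $\Phi:[0,1]\to\mathbb R$, let
\[
V_\Phi(\A)=\E_\A\big[\Phi(\prob_\A(X=1\mid O))\big],
\qquad
V_\Phi(\Spec)=\sup_{\A\vDash\Spec}V_\Phi(\A).
\]
\end{definition}

This is the class of measures singled out by the axioms of~\cite{Axioms}. The
function $\Phi(\beta)=\max(\beta,1-\beta)$ gives the Bayes vulnerability $\VB$,
the probability of guessing $X$ correctly. One minus the binary entropy gives
$1-H(X\mid O)$. When the law of $X$ is the same in all implementations, these
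two values determine the largest min-entropy leakage and the largest mutual
information.

A \emph{gain function} is a map $g:Y\times\{0,1\}\to[0,1]\cap\mathbb Q$, where
$Y$ is a finite set of guesses. We write $V_g$ for the measure given by
$\Phi(\beta)=\max_y\,((1-\beta)g(y,0)+\beta g(y,1))$. A \emph{decoder} is a
Borel map $d:\Gamma^\omega\to Y$. Choosing a best guess for each observation
shows that
\[
V_g(\A)=\max_d\ \E_\A[g(d(O),X)].
\]
By Lemma~\ref{lem:sched}, $V_g(\Spec)$ is the supremum of this quantity over the
schedulers of $\overline\Spec$.

\subsection{End components and smokescreens}

We first remove the hidden steps. A \emph{labeled MDP} has a finite set $Q$ of
states. Each state $q$ has a letter $\ell(q)\in\Gamma$, a color, and a nonempty
finite set of \emph{actions}, which are distributions on $Q$. Strategies may use
the whole history and may randomize. For a run $q_0q_1\dots$, we let
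$O=\ell(q_0)\ell(q_1)\dots$, and we let $X=1$ exactly when the least color seen
infinitely often is even. For an initial distribution $\mu$, put
\[
\val(\mu)=\sup_{\sigma,d}\ \E^\sigma_\mu[g(d(O),X)].
\]

Form the product of $\overline\Spec$ with $\A_\varphi$. By adding a fresh
initial state, we may assume that the initial label is observable. A
\emph{macro-step} from a state $s$ of the product lasts until the next state
$s'$ with an observable label. Its \emph{outcome} is $(s',i)$, where $i$ is the
least color met on the way. If no such state ever comes, the outcome is
$\bot_X$. Let $\Out(s)$ be the set of distributions of the outcome under all
schedulers.

\begin{proposition}\label{prop:normal}
One can compute in exponential time finite sets $\Act(s)$ of distributions, with
entries of polynomial bit length, whose convex hulls are the sets $\Out(s)$.

Let $\M$ be the labeled MDP on outcomes in which $(s,i)$ has the label of $s$,
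color $i$ and actions $\Act(s)$, while $\bot_x$ is absorbing with letter $\bot$
and color $1+x$. Then $V_g(\Spec)=\val(\mu_0)$, where $\mu_0$ is concentrated on
the initial state of the product, paired with its color.
\end{proposition}

The proof is in Appendix~\ref{app:normal}. We keep only the reachable part of
$\M$ and call it the \emph{normal form}. It has polynomially many states.

An \emph{end component} is a nonempty set $C$ of states, each having an action
supported in $C$, such that these actions make $C$ strongly connected. We use
three standard facts~\cite[Ch.~10]{BK}. Under any strategy, the states visited
infinitely often almost surely form an end component. The maximal end
components, which we simply call \emph{components}, are disjoint. Inside a
component, a strategy can almost surely reach any given end component and visit
exactly its states infinitely often.

An action at a state of a component $C$ is \emph{internal} if it is supported in
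$C$. Otherwise it is an \emph{exit} of $C$.

\begin{definition}[Types of components]
A component $C$ is \emph{rigid} if, from each $q\in C$, all strategies using
only internal actions give $O$ the same law $\nu_q$. Otherwise it is
\emph{flexible}. A rigid component is \emph{deterministic} if each $\nu_q$ is
concentrated on one word, and \emph{noisy} otherwise. A \emph{smokescreen} is a
noisy component that has an exit.
\end{definition}

\begin{proposition}\label{prop:types}
The types of the components can be computed in time polynomial in the size of
$\M$. If $\Spec$ is firm or generic, then its normal form has no smokescreen,
whatever $\varphi$ and $\Sigma_{ob}$ are.
\end{proposition}

In a firm specification, components have no exit. In a generic one, any visible
randomness can be biased. Appendix~\ref{app:normal} gives the details.

\subsection{Computing the leakage of a specification}

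\begin{theorem}\label{thm:main}
Suppose that the normal form has no smokescreen. Given a gain function $g$ and
$j\in\mathbb N$, a rational within $2^{-j}$ of $V_g(\Spec)$ can be computed in
time $\poly(|g|)\cdot2^{\poly(|\Spec|,|\A_\varphi|,j)}$.
\end{theorem}

\begin{corollary}\label{cor:main}
Theorem~\ref{thm:main} applies to every firm or generic $\Spec$. For these,
$\VB(\Spec)$ and $\inf_{\A\vDash\Spec}H(X\mid O)$ can be computed within
$2^{-j}$ in time $2^{\poly(|\Spec|,|\A_\varphi|,j)}$.
\end{corollary}

\begin{proof}
Given Proposition~\ref{prop:types}, only entropy needs an argument. Take as
guesses the multiples $y$ of $1/m$ in $]0,1[$. Give $y$ the score $\log_2y$ if
$X=1$ and $\log_2(1-y)$ otherwise. At posterior $\beta$, its expected score is
minus the entropy of $\beta$, minus the Kullback--Leibler divergence of $\beta$
from $y$. This divergence lies between $0$ and $(\beta-y)^2/(y(1-y)\ln2)$, which
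is at most $3/m$ for the nearest $y$. Take $m=2^{j+3}$, rescale the scores to
$[0,1]$, round them, and apply the theorem with $O(j+1)$ bits of precision. \qed
\end{proof}

Exponential time is necessary, as we prove in Appendix~\ref{app:hard}.

\begin{theorem}\label{thm:hard}
Given an IDTMC $\Spec$ that is both firm and generic, and a rational $\eps>0$ in
binary, distinguishing $\VB(\Spec)\ge1-\eps$ from $\VB(\Spec)\le1-3\eps$ is
EXPTIME-complete. Hardness holds for a fixed secret.
\end{theorem}

\section{Approximation in the absence of smokescreens}\label{sec:proof}

This section proves Theorem~\ref{thm:main}. A run can stay in a component for as
long as the strategy wishes, so we cannot simply truncate time. We truncate the
number of exits instead. We then show that each component can be replaced by a
terminal reward (Proposition~\ref{prop:decomp}), and that the resulting problem
has an exponential horizon (Proposition~\ref{prop:conf}).

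\medskip\noindent\textbf{Notations.}
Fix a labeled MDP $\M$ without smokescreen. Let $n$ be its number of states, $p$
its least positive transition probability, and $B=(2/p)^n$. The letter of $O$ at
position $t$ is $\ell(q_t)$. An action is \emph{external} if it is an exit or
belongs to a state outside all components.

\begin{lemma}\label{lem:few}
Under any strategy, the expected number of external actions played is at
most~$B$.
\end{lemma}

\begin{proof}
Call \emph{node} a component or a single state outside all components. The nodes
can be listed as $v_1,v_2,\dots$ so that every external action of $v_i$ reaches
an earlier node with positive probability. Indeed, if no remaining node could be
listed next, each would have an external action supported in the remaining
nodes. These actions draw a graph on the remaining nodes. A bottom strongly
connected part of this graph would form an end component, so its actions would
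be internal, a contradiction.

Let $\chi=(p/2)^i$ on $v_i$. An internal action preserves $\chi$. After an
external action from $v_i$, the expectation of $\chi$ is at least
$p(p/2)^{i-1}=2(p/2)^i$, an increase of at least $1/B$. Since $0\le\chi\le1$,
the claim follows. \qed
\end{proof}

A \emph{pin} is a pair $\pi=(z,y)\in\Gamma^\omega\times Y$. A decoder
\emph{respects} it if $d(z)=y$. We also allow the empty pin, which all decoders
respect, and we omit it from the notation. Let $N$ be the number of exits played
along the run, and put
\[
\val_k(\mu,\pi)=\sup\big\{\E^\sigma_\mu[g(d(O),X)\,\one_{N<k}]\ :\
\sigma \text{ a strategy},\ d\text{ respects }\pi\big\}.
\]
Thus $\val_0=0$. By Lemma~\ref{lem:few} and Markov's inequality,
\begin{equation}\label{eq:trunc}
0\le\val(\mu)-\val_k(\mu)\le B/k .
\end{equation}

A strategy is \emph{confined} if it plays no exit. The run then almost surely
enters a component $C_\infty$ and stays there. A \emph{reward} $h$ gives each
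component $C$ a function $h_C:Y\to[0,1]$, which must be constant if $C$ is
flexible. Put
\[
\Conf(\mu,\pi,h)=\sup\big\{\E^\sigma_\mu[h_{C_\infty}(d(O))]\ :\
\sigma\text{ confined},\ d\text{ respects }\pi\big\}.
\]

Let $\stay_C(y)$ be the largest $g(y,x)$, where $x$ ranges over the values of
$X$ given by the end components inside $C$. For $q$ in a deterministic
component, write the word emitted from $q$ as $\ell(q)z_q$. For $k\ge1$, define
the reward $h^k$ as follows.
\begin{itemize}
\item If $C$ is noisy, then $h^k_C(y)=\stay_C(y)$.
\item If $C$ is flexible, then $h^k_C$ is the constant equal to the largest of
the numbers $\stay_C(y')$, for $y'\in Y$, and $\val_{k-1}(\alpha)$, for $\alpha$
an exit of $C$.
\item If $C$ is deterministic, then $h^k_C(y)$ is the largest of $\stay_C(y)$
and the numbers $\val_{k-1}(\alpha,(z_q,y))$, for $\alpha$ an exit at a state
$q\in C$.
\end{itemize}
The pin in the last case accounts for runs that exit but go on emitting the same
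word. The observer cannot tell them from runs that stay.

\begin{proposition}\label{prop:decomp}
For all $k\ge1$, $\mu$ and $\pi$, we have $\val_k(\mu,\pi)=\Conf(\mu,\pi,h^k)$.
\end{proposition}

The difficulty is that $h^k$ lets different runs use different decoders, whereas
the observer has only one. The next two lemmas merge these decoders. Once a
strategy has been fixed up to time $t$, a \emph{group in $C$} is an event of
positive probability, determined by the history up to time $t$, on which
$q_t\in C$. The strategy can be continued separately on disjoint groups.

The first lemma lets a group in a flexible component distinguish itself from any
prescribed behavior. It uses the diagonal argument by which a sequence defeats a
given forecaster~\cite{Oakes}.

\begin{lemma}\label{lem:sign}
Let $G$ be a group in a flexible component $C$, let $\Lambda$ be a finite
measure on $\Gamma^\omega$, and let $\eta>0$. There are a continuation on $G$ by
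internal actions and a set $E\subseteq\Gamma^\omega$, depending on finitely many
positions, such that $\Lambda(E)\le\eta$ and $\prob(O\in E\mid G)\ge1-\eta$.
\end{lemma}

\begin{proof}
Since $C$ is flexible, there are $q^*\in C$, a finite word $w$, and internal
strategies $\sigma_0,\sigma_1$ from $q^*$ under which the probabilities that $O$
starts with $w$ differ by some $\gamma>0$. Put $\kappa=\gamma p^n/(2n)$. Let
$\Lambda'$ be a probability measure that is positive on all cylinders and
satisfies $\Lambda\ll\Lambda'$.

Cut the remaining time into blocks of $n+|w|$ steps. Suppose that block $i$
starts at time $\tau$, and let $u$ be the observation up to position $\tau$.
Given $G$ and $u$, some state $q$ has probability at least $1/n$ of being
$q_\tau$. Fix an internal path from $q$ to $q^*$, of length $l<n$. Consider two
plans for the block. Both try to follow this path if $q_\tau=q$. In case of
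success, the first continues with $\sigma_0$ and the second with $\sigma_1$. In
all other cases they play the same internal actions.

The two plans give conditional probabilities at least $2\kappa$ apart to the
event that $w$ occurs at position $\tau+l$. Hence we can choose one plan, and
let $A_i$ be this event or its complement, so that
\[
\prob(A_i\mid G,u)\ge\Lambda'(A_i\mid u)+\kappa .
\]
If $u$ has probability $0$ given $G$, choose $A_i=\emptyset$.

The differences $\one_{A_i}-\Lambda'(A_i\mid u)$ are functions of the
observation. By the strong law for martingales with bounded increments, their
averages tend to $0$ almost surely under $\Lambda'$. By the same law, their
averages have lower limit at least $\kappa$ almost surely given $G$. So the law
of $O$ given $G$ is singular to $\Lambda$. To obtain $E$, approximate a
separating Borel set by a finite union of cylinders, with respect to the sum of
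the two measures. \qed
\end{proof}

After the last position on which $E$ depends, the strategy is free again. The
second lemma uses this freedom to collect the reward of a component while barely
changing the decoder.

\begin{lemma}\label{lem:collect}
Let $G$ be a single history, of positive probability and without exit, that ends
in a flexible or deterministic component $C$. Let $d$ be a decoder, $\Lambda$ a
finite measure on $\Gamma^\omega$, $\eta>0$ and $k\ge1$. If $C$ is
deterministic, let $z$ be the observation of the runs that extend $G$ inside
$C$, and let $y=d(z)$. Otherwise let $y$ be arbitrary. Then there are a
continuation on $G$ and a decoder $d'$ such that
\[
\Lambda(d'\ne d)\le\eta
\quad\text{and}\quad
\E[g(d'(O),X)\one_{N<k}\mid G]\ge h^k_C(y)-\eta .
\]
\end{lemma}

\begin{proof}
All probabilities are conditional on $G$. Suppose first that $h^k_C(y)$ is
attained by a term $\stay_C(y')$. If $C$ is deterministic, then $y'=y$. We keep
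$d$ and move to a best end component. If $C$ is flexible, we apply
Lemma~\ref{lem:sign}, redefine the decoder to be $y'$ on $E$, and then move to a
best end component.

Now suppose that $h^k_C(y)$ is attained by an exit $\alpha$ at a state $q$. Put
$\eta'=\eta/4$. Choose a strategy $\sigma_\alpha$ and a decoder $d_\alpha$ that
come within $\eta'$ of the corresponding value $\val_{k-1}$. In the
deterministic case, $d_\alpha(z_q)=y$.

From any group in $C$, internal actions can bring a fraction at least $c=p^n/n$
of the group to $q$ at one prescribed time. It suffices to try a path to $q$
from the most likely current state. Choose $I$ with $(1-c)^I\le\eta'$. We make
$I$ such attempts, at times $t_1<\dots<t_I$, with the runs that have not yet
exited, stopping earlier if none remain. Those that are at $q$ at time $t_i$
play $\alpha$ and then follow $\sigma_\alpha$. Call this event $G_i$. Let $d_i$
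be the decoder that applies $d_\alpha$ to the letters after position $t_i$.

If each $G_i$ were decoded by $d_i$, the expected payoff would be at least
$h^k_C(y)-2\eta'$. It therefore suffices to arrange that
$\Lambda(d'\ne d)\le\eta'$ and
\begin{equation}\label{eq:mis}
\sum_i\prob\big(G_i\text{ and }d'(O)\ne d_i(O)\big)\le2\eta' .
\end{equation}

\emph{Flexible case.} Before attempt $i$, apply Lemma~\ref{lem:sign} to the runs
that have not exited, with tolerance $\eta'/I$ and with the measure
\[
\Lambda_i=\Lambda+\sum_{l<i}\prob(G_l\text{ and }O\in\cdot\,).
\]
This measure is already determined at that stage. We obtain a set $E_i$, and we
start attempt $i$ after the last position on which $E_i$ depends. Let $d'=d_i$
on $E_i\setminus\bigcup_{l>i}E_l$, and $d'=d$ outside all the $E_i$. Then
$\Lambda(d'\ne d)\le\eta'$. A run of $G_i$ is decoded by $d_i$ unless
$O\notin E_i$, or $O\in E_l$ for some $l>i$. Summed over $i$, the first event
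has probability at most $\eta'$, and the second at most
$\sum_l\Lambda_l(E_l)\le\eta'$. This proves~\eqref{eq:mis}.

\emph{Deterministic case.} The set of words that differ from a given word but
share its first $J$ letters decreases to the empty set as $J$ grows. We use this
twice. First, choose $J$ so that, from $\alpha$ under $\sigma_\alpha$, the
observation differs from $z_q$ but shares its first $J$ letters with probability
at most $\eta'$. Second, delay the first attempt so that the words other than
$z$ that agree with $z$ up to position $t_1$ have $\Lambda$-measure at most
$\eta'$. Space the attempts so that $t_{i+1}\ge t_i+J$.

Let $d'=d_i$ on the words whose first difference with $z$ is at a position in
$]t_i,t_i+J]$, and $d'=d$ elsewhere. Then $\Lambda(d'\ne d)\le\eta'$. A run of
$G_i$ agrees with $z$ up to position $t_i$, and the rest of $z$ is $z_q$. If
$O=z$, then $d'(O)=y=d_\alpha(z_q)=d_i(O)$. So such a run is decoded by $d_i$
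unless its first difference with $z$ comes after $t_i+J$. Given $G_i$, this has
probability at most $\eta'$, which proves~\eqref{eq:mis}. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:decomp}]
\emph{Upper bound on $\val_k$.} Fix $\sigma$, and $d$ respecting $\pi$. Let
$\sigma'$ follow $\sigma$, except that it plays internal actions once it is in a
flexible or deterministic component. Noisy components have no exit, so $\sigma'$
is confined. Condition on the history up to the first entry in a component $C$.
We compare the payoff under $\sigma$ with the reward under $\sigma'$.

A run that never exits earns at most $\stay_C(d(O))$, almost surely. This
settles the case where $C$ is noisy. Suppose that the first exit is $\alpha$,
played at $q$ after the observation $u$. The rest of the play starts from
$\alpha$, is decoded by $w\mapsto d(uw)$, and earns nothing unless it has fewer
than $k-1$ exits. Its expected payoff is thus at most $\val_{k-1}(\alpha)$,
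which settles the flexible case.

If $C$ is deterministic, then $\sigma'$ produces a fixed observation $z$. So do
the runs of $\sigma$ that never exit. For the other runs we have $z=uz_q$, so
the decoder $w\mapsto d(uw)$ respects the pin $(z_q,d(z))$. In both cases the
expected payoff is at most $h^k_C(d(z))$.

\emph{Lower bound on $\val_k$.} Fix a confined $\sigma$, a decoder $d$
respecting $\pi$, and $0<\eta<1$. Consider the law of $O$ plus a unit mass at
the pinned word. There is a decoder $d_0$, depending only on the positions up to
some $m$, that differs from $d$ on a set of measure at most $\eta$. In
particular, $d_0$ respects $\pi$. Increase $m$ so that $q_m$ lies in a component
with probability at least $1-\eta$.

Let $G_1,\dots,G_r$ be the histories up to time $m$ that have positive
probability and end in a component. Let $C_i$ be the component of $G_i$, and
$y_i$ the value of $d_0$ on $G_i$. Then
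\begin{equation}\label{eq:target}
\sum_i\prob(G_i)\,h^k_{C_i}(y_i)\ge\E^\sigma_\mu[h^k_{C_\infty}(d(O))]-2\eta .
\end{equation}
Follow $\sigma$ up to time $m$, and start with the decoder $d_0$. On each $G_i$
with $C_i$ noisy, move to an end component that earns $\stay_{C_i}(y_i)$.

Treat the other $G_i$ one at a time by Lemma~\ref{lem:collect}, with tolerance
$\eta/r$, updating the decoder each time. As $\Lambda$, take the law of $O$
restricted to the histories already treated, including the noisy ones. Add unit
masses at the pinned word and at the word $z$ of each $G_i$ with $C_i$
deterministic. Since $\eta/r<1$, the decoder never changes at these words. Hence
it keeps respecting $\pi$, and the lemma applies to $G_i$ with $y=y_i$.

Each update lowers the total payoff of the histories already treated by at most
$\eta/r$. The final payoff is therefore at least the left-hand side
of~\eqref{eq:target}, minus $2\eta$. Let $\eta$ tend to $0$. \qed
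\end{proof}

It remains to solve the confined problem. The observer still sees an infinite
word, but we show in Appendix~\ref{app:conf} that an exponentially long prefix
is almost as good, uniformly over all strategies. Let $b$ bound the bit length
of the probabilities in $\M$, and let $a$ bound the number of actions of a
state.

\begin{proposition}\label{prop:conf}
Let $\mu$ and $h$ be rational, and let $\pi$ be empty or of the form $(z_q,y)$.
Then $\Conf(\mu,\pi,h)$ can be computed within $\eps$ in time
$\poly(|\mu|,|h|)\cdot2^{\poly(n,\,b,\,\log a,\,\log(1/\eps))}$.
\end{proposition}

\begin{proof}[of Theorem~\ref{thm:main}]
Build the normal form and classify its components. The numbers $n$, $b$,
$\log a$ and $\log B$ are polynomial in $|\Spec|$ and $|\A_\varphi|$. Let
$\eps=2^{-j}$ and $k=\lceil2B/\eps\rceil$. By~\eqref{eq:trunc}, it suffices to
compute $\val_k(\mu_0)$ within $\eps/2$.

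The reward $h^1$ is read off from $g$ and the end components. By
Proposition~\ref{prop:decomp}, $h^{i+1}$ is obtained from $h^i$ by solving at
most one confined problem for each state, exit and guess. Likewise,
$\val_k(\mu_0)$ is a confined problem with reward $h^k$. We solve each of these
problems within $\eps/(2k)$, keeping the results in $[0,1]$ and rounding them to
$O(\log(k/\eps))$ bits. The function $\Conf$ is $1$-Lipschitz in $h$ for the
supremum norm, so the errors add up to at most $\eps/2$. There are exponentially
many levels and exits, so Proposition~\ref{prop:conf} gives the time bound. \qed
\end{proof}

\section{Undecidability of the general case}\label{sec:undec}

Let $\Phi$ be continuous, convex and not affine. When $X$ is a fair bit,
$V_\Phi$ lies between
\[
\Phi_{\min}=\Phi(1/2)\qquad\text{and}\qquad\Phi_{\max}=(\Phi(0)+\Phi(1))/2,
\]
and $\Phi_{\min}<\Phi_{\max}$. These two values correspond to no leakage and to
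total leakage.

\begin{theorem}\label{thm:undec}
Fix such a $\Phi$ and $0<\eps<(\Phi_{\max}-\Phi_{\min})/2$. No algorithm
separates the IDTMCs with $V_\Phi(\Spec)\le\Phi_{\min}+\eps$ from those with
$V_\Phi(\Spec)\ge\Phi_{\max}-\eps$. This holds even if the secret is an initial
fair bit, a single state has intervals that are not points, a single edge is
modal, and there is at most one smokescreen. It also holds if the interval of
that edge is opened at $0$, so that no edge is modal.
\end{theorem}

The last variant lies in the class for which disclosure is computed
in~\cite{BKMS}. Hence the closure cannot be dropped from the definition of firm
specifications.

We use the following theorem on probabilistic finite automata~\cite{CL,MHC}.
\emph{For every fixed rational $0<\gamma<1/2$, no algorithm separates the
automata that accept some word with probability at least $1-\gamma$ from those
that accept every word with probability at most $\gamma$.} Our reduction hides
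one short signal at an uncertain time. A related effect is known in covert
communication~\cite{BGT}.

\begin{proof}
Let $\beta=\prob(X=1\mid O)$, so that $\E[\beta]=1/2$ and
$\VB(\A)=1/2+\E|\beta-1/2|$. By continuity of $\Phi$, $V_\Phi(\A)$ tends to
$\Phi_{\min}$ as $\VB(\A)\to1/2$, and to $\Phi_{\max}$ as $\VB(\A)\to1$. So it
suffices to treat $\VB$. For the open variant, we then apply
Lemma~\ref{lem:sched}.

Fix a large integer $r$ and put $\gamma=2^{-3r}$. Given a probabilistic
automaton, the IDTMC first tosses the hidden bit $X$ and then proceeds in
rounds. In round $t$, it displays symbols drawn uniformly from the alphabet of
the automaton and an end marker, until the marker appears. Meanwhile it runs the
automaton from its initial state on the displayed word $w_t$, without showing
its state. The round ends with a displayed block of $r$ fair bits.

There is one exception. If $X=1$ and the automaton has accepted, the run goes
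through a hidden state with two edges. The edge \emph{wait} has interval
$[2^{-r},1]$ and continues as above. The edge \emph{fire} has interval
$[0,1-2^{-r}]$. It displays the block $1^r$, and then leads to a copy of the
rounds in which the exception no longer applies. Only the component formed by
the rounds with $X=1$ before firing can have an exit.

Suppose that some word $w$ is accepted with probability at least $1-\gamma$. The
scheduler waits for the first round with $w_t=w$, and there fires with maximal
probability if it can. The observer guesses $1$ exactly when the block of that
round is $1^r$. The error probability is $2^{-r}$ if $X=0$, and at most
$\gamma+2^{-r}$ if $X=1$. Hence $\VB(\Spec)\ge1-2^{1-r}$.

Suppose now that every word is accepted with probability at most $\gamma$. By
Lemma~\ref{lem:sched}, it suffices to consider an arbitrary scheduler. Let $P_x$
be the law of $O$ given $X=x$. We can sample $P_1$ by drawing $\omega$ from
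$P_0$, running the automaton and the scheduler along $\omega$, and overwriting
the block of the firing round, if there is one. Let $a_t$ be the probability,
given $\omega$, of firing in round $t$. It depends only on the earlier rounds
and on $w_t$. Moreover, $a_t\le\gamma$ and $\sum_ta_t\le1$.

Let $Z_t=2^r$ if block $t$ is $1^r$, and $Z_t=0$ otherwise. Under $P_0$, block
$t$ is uniform and independent of the rest of $\omega$. Since $a_t$ does not
depend on it,
\[
\frac{dP_1}{dP_0}=\Big(1-\sum_ta_t\Big)+\sum_ta_tZ_t=1+\sum_ta_t(Z_t-1).
\]
The terms of the last sum are martingale differences under $P_0$. Therefore
\[
\E_{P_0}\Big[\Big(\frac{dP_1}{dP_0}-1\Big)^2\Big]
=(2^r-1)\sum_t\E_{P_0}[a_t^2]\le2^r\gamma=2^{-2r}.
\]
The Bayes vulnerability equals $\frac12+\frac14\E_{P_0}|dP_1/dP_0-1|$. By the
Cauchy--Schwarz inequality, $\VB(\Spec)\le1/2+2^{-r}$. \qed
\end{proof}

\paragraph{Remark on the best case.}
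For disclosure, minimization is easier than maximization~\cite{BHL}. For leakage
the order is reversed. This follows by repeating the reduction of Fijalkow,
Kiefer and Shirmohammadi~\cite{FKS} in infinitely many rounds.

\begin{proposition}\label{prop:best}
Let $\Phi$ be as above. No algorithm separates the firm IDTMCs with
$\inf_{\A\vDash\Spec}V_\Phi(\A)=\Phi_{\min}$ from those where this infimum is
$\Phi_{\max}$.
\end{proposition}

\begin{proof}
Take $\gamma=1/4$ and use the same rounds, with blocks of one bit and without
firing. If $X=0$, the bit is fair. If $X=1$, the bit is $1$ when the automaton
accepts, and otherwise it is $1$ with a probability in $[1/3,1/2]$. This IDTMC
is firm.

Let $\rho(w)$ be the acceptance probability of $w$. If $\rho\le1/4$ everywhere,
the scheduler can choose $(1/2-\rho(w_t))/(1-\rho(w_t))$ in round $t$. This
makes $O$ independent of $X$. If $\rho(w)\ge3/4$ for some $w$, consider the
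frequency of $1$ in the rounds with $w_t=w$. Under every scheduler, it almost
surely tends to $1/2$ when $X=0$ and has lower limit at least $3/4$ when $X=1$.
So $O$ determines $X$. \qed
\end{proof}

\section{Conclusion}

The worst-case leakage of an $\omega$-regular secret can be approximated in
exponential time for firm IDTMCs and for generic ones, the latter with modal
edges. Every specification therefore refines arbitrarily close ones whose
leakage is computable, and this leakage bounds its own. Computability can fail
only if an implementation may leave, at a moment of its choice, a component that
emits noise it cannot influence.

Several questions remain. Our undecidability proof uses a smokescreen whose
state is hidden, and we do not settle the case where that state is observable.
Our hardness proof uses exponentially small precision, so a fixed precision may
be cheaper. Finally, we do not know whether disclosure itself can be
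approximated on generic IDTMCs with modal edges.

\appendix

\section{The normal form and its components}\label{app:normal}

\subsection{Proof of Proposition~\ref{prop:normal}}

A vertex of the polytope $\overline T(s)$ has all coordinates but at most one at
an interval bound. So there are at most exponentially many vertices, each of
polynomial bit length. Schedulers correspond to randomized strategies that use
these vertices as actions.

Describe one macro-step from $s$ by an MDP that records the least color met so
far and whose terminal states are the outcomes. Suppose that a state lies in an
end component of hidden states whose least DPA color gives $X=x$. Then we add to
this state an action leading directly to $\bot_x$. Call a memoryless
deterministic strategy \emph{proper} if it terminates almost surely. Let
$\Act(s)$ consist of the outcome distributions of the proper strategies. There
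are at most exponentially many of them, and each is found by solving a linear
system of polynomial size.

An added action can be realized by staying in its end component and visiting all
its states. Hence $\Act(s)\subseteq\Out(s)$. Mixing schedulers shows that
$\Out(s)$ is convex.

For the converse, give the outcomes arbitrary positive weights $\rho$. Let $v$
be the optimal expected terminal weight, with nontermination worth $0$. As for
reachability~\cite[Ch.~10]{BK}, one memoryless deterministic strategy is optimal
from all states. Every state can reach either an observable state or a hidden
end component, and hence an outcome. So $v>0$ everywhere, and this optimal
strategy is proper.

Under any scheduler, the value of $v$ along the macro-step is a bounded
supermartingale. A run that does not terminate almost surely settles in an end
component, on which $v\ge\rho(\bot_X)$. So the expected weight of the outcome is
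at most $v(s)$, and $v(s)$ is attained in $\Act(s)$. Any linear form on
distributions becomes positive after adding a constant. By separation, $\Out(s)$
is contained in the convex hull of $\Act(s)$.

Finally, the sequence of outcomes of a run determines $X$ and $O$ as they are
defined in $\M$. Under a scheduler, the law of the next outcome given the
previous ones is an average of elements of some $\Out(s)$. It is therefore a
mixture of actions, and this defines a strategy of $\M$. Conversely, a strategy
of $\M$ can be executed one macro-step at a time. So both models produce the
same joint laws of $(X,O)$. \qed

\subsection{Proof of Proposition~\ref{prop:types}}

\paragraph{Computing the types.}
Fix an internal action $\theta(q)$ at each state $q$ of a component $C$. Let
$e_w(q)$ be the probability that $O$ starts with $w$, from $q$ under $\theta$.
For each letter $o$, the vector $e_{ow}$ is a linear function of $e_w$. As for
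equivalence of probabilistic automata~\cite{Paz}, it follows that the span of
all $e_w$ has a basis indexed by words of length at most $|C|$, computable in
polynomial time.

The component is rigid if and only if $\alpha\cdot e_w=\theta(q)\cdot e_w$ for
every $q\in C$, every internal action $\alpha$ at $q$ and every basis word $w$.
For necessity, play $\alpha$ once and then $\theta$. Sufficiency follows by
induction on the length of words. A rigid component is deterministic if and only
if any two internal paths with the same origin and length carry the same
letters. This is a reachability question on pairs of states.

\paragraph{Firm specifications.}
All schedulers give positive probability to the same finite runs, and the end
components of the product are its bottom strongly connected components. So all
elements of $\Out(s)$ have the same support. A state of $\M$ with one internal
action therefore has only internal actions, and there are no exits.

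\paragraph{Generic specifications.}
Let $f\in\overline T(s)$ have a support $U$ with at least two elements. Let
$f^-$ and $f^+$ be the vectors of lower and upper bounds on $U$. Outside $U$,
the lower bounds are $0$. Genericity gives $f^-<f^+$ in each coordinate, and
$\sum f^-<1<\sum f^+$. So some point strictly inside the segment from $f^-$ to
$f^+$ is a distribution. It follows that $\overline T(s)$ contains a nonempty
relatively open set of distributions on $U$.

Let $C$ be a rigid component other than $\{\bot_0\}$ and $\{\bot_1\}$, which are
deterministic. Let $\alpha$ be an internal action at $q\in C$, and let $w$ be a
word. We claim that $e_w$ is constant on the support of $\alpha$. Suppose not,
and take a scheduler realizing $\alpha$. The conditional expectations of
$e_w(\text{outcome})$ along the macro-step form a martingale with a nonconstant
limit. So some finite run of positive probability has two successors of positive
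probability with different conditional expectations.

By the previous paragraph, we can alter the choice after this run, without
enlarging its support, so that the expectation changes. This gives a
distribution $\alpha'$ of outcomes, supported in $C$, with
$\alpha'\cdot e_w\ne\alpha\cdot e_w$. But $\alpha'$ is a mixture of internal
actions at $q$, which contradicts rigidity.

Thus all states $q'$ in the support of $\alpha$ have the same law $\nu_{q'}$,
and $\nu_q$ is this law prefixed by $\ell(q)$. By induction on $t$, the first
$t$ letters are almost surely constant under every $\nu_q$. So $C$ is
deterministic. \qed

\section{Proof of Proposition~\ref{prop:conf}}\label{app:conf}

\paragraph{Removing the pin.}
Suppose that $\pi=(z_q,y)$. Add a copy of the component of $q$ with only its
internal actions. Give it reward $1$ for the guess $y$ and $0$ for the others.
With probability $1/2$, start from $\mu$. With probability $1/2$, start in the
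copy, from the distribution of an internal action at $q$; the copy then emits
$z_q$. A decoder violating the pin earns at most $1/2$, and a decoder respecting
it earns at least $1/2$. So the value of the new problem, without pin, is
$(1+\Conf(\mu,\pi,h))/2$. We may therefore assume that $\pi$ is empty, at the
cost of doubling $n$.

\paragraph{Removing choices inside components.}
Keep a single internal action at each state of a component. This preserves the
value, because rigid components have a fixed observation law and flexible ones
have a constant reward. The union $R$ of the components is now a Markov chain.
Let $\nu_q$ be its observation law from $q$, and for $\xi\in\mathbb R^R$ let
$\nu_\xi=\sum_q\xi(q)\nu_q$. For a signed measure $\nu$, let $\|\nu\|$ be the
total mass of $|\nu|$, and let
$\|\nu\|_{(n)}=\sum_{w\in\Gamma^n}|\nu(w\Gamma^\omega)|$.

\begin{lemma}\label{lem:norm}
Let $D$ be a common denominator of the transition probabilities in $R$, and let
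$K=n^2\,n!\,D^{n^2}$. Then $\|\nu_\xi\|\le K\|\nu_\xi\|_{(n)}$ for every $\xi$.
\end{lemma}

\begin{proof}
Let $e_w(q)=\nu_q(w\Gamma^\omega)$ for $q\in R$. As in
Appendix~\ref{app:normal}, the span of these vectors has a basis
$e_{w_1},\dots,e_{w_m}$ with $|w_i|\le n$. Choose $m$ states on which the
corresponding square matrix is invertible. There is a vector $\xi'$, supported
on these states, with $\xi'\cdot e_{w_i}=\xi\cdot e_{w_i}$ for all $i$. Then
$\nu_{\xi'}$ and $\nu_\xi$ agree on all cylinders, so they are equal.

The entries of the matrix are multiples of $D^{-n}$ in $[0,1]$. By Cramer's
rule, the entries of its inverse are at most $n!\,D^{n^2}$ in absolute value.
Hence
$\|\nu_\xi\|\le\|\xi'\|_1\le K\max_i|\xi\cdot e_{w_i}|\le K\|\nu_\xi\|_{(n)}$.
\qed
\end{proof}

\paragraph{Bounding the horizon.}
Let $\Conf_\tau$ be the value when decoders read only the positions up to
$\tau$, and runs with $q_\tau\notin R$ earn nothing. Lemma~\ref{lem:norm} says
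that if the next $n$ letters teach the observer little, then so does the whole
future. We combine it with the classical bound on the variation of a posterior
martingale~\cite{AM}.

\begin{lemma}\label{lem:horizon}
For integers $H,J\ge1$, we have
$0\le\Conf-\Conf_{H+nJ}\le B/H+K\sqrt{n/J}$.
\end{lemma}

\begin{proof}
The first inequality is clear. For the second, fix a confined strategy and a
decoder $d$. By Lemma~\ref{lem:few}, the event $q_H\notin R$ has probability at
most $B/H$. We work conditionally on its complement.

For $t\ge H$, let $u$ consist of the letters before position $t$, and let $\xi$
be the law of $q_t$ given $u$. Let $\xi_C$ be its restriction to the component
$C$. Its mass is $\beta_t(C)=\prob(C_\infty=C\mid u)$. The expected reward of
$d$ given $u$ satisfies
\begin{align*}
\sum_C\int h_C(d(uw))\,d\nu_{\xi_C}(w)
&\le\max_y\sum_C\beta_t(C)h_C(y)+\sum_C\|\nu_{\xi_C}-\beta_t(C)\nu_\xi\|\\
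&\le\max_y\sum_C\beta_t(C)h_C(y)+K\,\E\big[\|\beta_{t+n}-\beta_t\|_1\mid u\big].
\end{align*}
The first line replaces $\nu_{\xi_C}$ by $\beta_t(C)\nu_\xi$. The second uses
Lemma~\ref{lem:norm} and Bayes' rule: after $n$ more letters $w$, the posterior
of $C$ is $\nu_{\xi_C}(w\Gamma^\omega)/\nu_\xi(w\Gamma^\omega)$.

The martingale $(\beta_t)$ takes its values in the probability simplex and has
orthogonal increments. So the numbers $\E\|\beta_{t+n}-\beta_t\|_2^2$, for
$t=H+in$ and $0\le i<J$, sum to at most $1$. For one of these $t$, we get
$\E\|\beta_{t+n}-\beta_t\|_1\le\sqrt{n/J}$. The decoder that reads $u$ and
outputs a maximizing $y$ loses at most $K\sqrt{n/J}$ against $d$. \qed
\end{proof}

\paragraph{Solving the finite horizon.}
Choose $H$ and $J$ so that the error in Lemma~\ref{lem:horizon} is at most
$\eps/2$, and put $\tau=H+nJ$. Then $\log\tau$ is polynomial in $n$, $b$ and
$\log(1/\eps)$.

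Let $\theta$ range over the choices of one remaining action per state. For
$\xi\in\mathbb R_{\ge0}^Q$, let $\xi\theta=\sum_q\xi(q)\theta(q)$, and let
$\xi|_o$ be the restriction of $\xi$ to the states with letter $o$. Define
\[
W_0(\xi)=\max_y\sum_C\xi(C)h_C(y),\qquad
W_{t+1}(\xi)=\max_\theta\sum_{o\in\Gamma}W_t\big((\xi\theta)|_o\big).
\]
For a fixed decoder, backward induction gives an optimal strategy that is
deterministic and depends only on the observed prefix and the current state.
Such a strategy is a choice of $\theta$ for each prefix. The recurrence
optimizes over these choices and over the final guesses. Hence
$\Conf_\tau=\sum_oW_\tau(\mu|_o)$.

Each $W_t$ is a maximum of linear forms with coefficients in $[0,1]$. So it is
positively homogeneous and $1$-Lipschitz for $\|\cdot\|_1$. We tabulate it on
the at most $(m+1)^n$ distributions whose entries are multiples of $1/m$. To
evaluate the recurrence, normalize each nonzero argument and move it to a
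tabulated point within distance $n/m$. Then round the result to a multiple of
$1/m$. The masses of the arguments sum to $1$, so each level adds an error of at
most $(n+1)/m$. Taking $m=\lceil2(n+1)(\tau+1)/\eps\rceil$ gives the required
precision. There are at most $a^n$ choices of $\theta$, and the time bound
follows. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Membership follows from Corollary~\ref{cor:main}. For hardness we use a theorem
of Goldwasser, Kalai and Rothblum~\cite{GKR}. \emph{Every language in P has a
public-coin interactive proof, with perfect completeness and soundness $1/2$,
whose verifier uses logarithmic space and polynomial time.} By padding, every
language in EXPTIME has such a proof with polynomial space and exponential time.

Write one step of this verifier as a circuit. From an input, we obtain in
polynomial time a cyclic list of instructions on $m$ initialized Boolean
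registers, where $m$ is a power of two, together with a time bound $\Theta$ in
binary. Each instruction has the form
\[
r_c\leftarrow f(r_a,r_b,e,\kappa),\qquad f:\{0,1\}^4\to\{0,1,\mathit{reject}\}.
\]
Here $e$ is chosen by a prover who has seen all earlier coins, and $\kappa$ is a
fresh fair coin. After acceptance the program idles. On a positive input, some
deterministic prover is never rejected. On a negative input, every prover is
rejected within $\Theta$ instructions with probability at least $1/2$.

\paragraph{The specification.}
Put $\eta=1/(6\Theta)$. The IDTMC $\Spec_0$ first draws a hidden register index
$i$ uniformly. Its state stores $i$, the value of $r_i$, the current instruction
and a constant number of further bits. It executes an instruction as follows.
\begin{enumerate}
\item The scheduler chooses three hidden bits $v_a,v_b,e$, one after the other,
through edges with interval $[0,1]$. A visible tick precedes each choice. After
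each choice, with probability $\eta$, the run is \emph{audited}: it displays
``?'' and stops, and $X$ is the bit just chosen.
\item The coin $\kappa$ is tossed and displayed.
\item The run \emph{fails} if $i=a$ and $v_a\ne r_i$, or $i=b$ and $v_b\ne r_i$,
or $f(v_a,v_b,e,\kappa)=\mathit{reject}$. It then displays ``!'' and stops, and
$X$ is a fresh hidden fair bit. Otherwise, if $i=c$, the stored value becomes
$f(v_a,v_b,e,\kappa)$.
\end{enumerate}
Stopping means entering one of two hidden absorbing states, according to $X$.
The secret is the occurrence of the label of the one for $X=1$. The size of
$\Spec_0$ is polynomial.

\paragraph{Positive inputs.}
The scheduler supplies the true register values and follows a winning
deterministic prover. The run never fails and is almost surely audited. Each
chosen bit is a function of the observation so far. Hence $\VB(\Spec_0)=1$.

\paragraph{Negative inputs.}
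Fix a scheduler and a decoder. At each choice, call \emph{expected} the bit that
the decoder would output if this choice were audited. It depends only on the
visible prefix.

Consider first the process without audits that always chooses the expected bit.
Its choices depend on the coins but not on $i$, and its bits $e$ define a
prover. With probability at least $1/2$, the true program rejects this prover
within $\Theta$ instructions. If all register values supplied up to that point
are correct, the process fails. Otherwise, the first incorrect value causes a
failure for at least one index $i$. So the process fails within $\Theta$
instructions with probability at least $1/(2m)$. With audits, it does so with
probability at least $(1-\eta)^{3\Theta}/(2m)\ge1/(4m)$.

The actual run can be coupled with this process until its first unexpected
choice. So, with probability at least $1/(4m)$, it fails or makes an unexpected
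choice. After a failure, the decoder is wrong with probability $1/2$. The first
unexpected choice is audited with probability $\eta$, and then the decoder is
wrong. Hence $\VB(\Spec_0)\le1-4\eps$, where $\eps=\eta/(16m)$.

\paragraph{Making the specification firm and generic.}
We may assume that all branchings of $\Spec_0$ are binary. For $0<\delta<\eta$,
replace $[0,1]$ by $[\delta,1-\delta]$, and each point $x$ of $]0,1[$ by
$[x-\delta,x+\delta]$. In the resulting IDTMC $\Spec$, all edges have positive
lower bounds, so it is firm. At a branching, the lower bounds sum to $2\delta$
or $1-2\delta$, and the upper bounds to $2-2\delta$ or $1+2\delta$. So it is
also generic.

A scheduler of either IDTMC can be coupled with a scheduler of the other so that
they separate with probability at most $\delta$ at each step before stopping. In
$\Spec_0$, the expected number of such steps is $O(\log m+1/\eta)$ under every
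scheduler. A value of $\delta$ of polynomial bit length therefore ensures that
$|\VB(\Spec)-\VB(\Spec_0)|\le\eps$. Thus $\VB(\Spec)\ge1-\eps$ on positive
inputs, and $\VB(\Spec)\le1-3\eps$ on negative inputs. \qed

\end{document}
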